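\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Non-concave optimal investment with linear price impact: existence for almost every initial capital}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study expected utility maximization in a continuous-time market with linear price impact and an arbitrary filtration, under moment conditions on the data. The utility is increasing and semiconvex, with power-type growth, and need not be concave. For one risky asset and any given benchmark and stock position, we prove that a non-randomized optimal strategy exists for almost every initial capital. For several assets it exists and is unique for almost every initial position. Neither the exceptional set nor semiconvexity can be dropped, even if an independent randomization is allowed. This disproves an existence theorem of Chau and R\'asonyi. For one asset, we recover its conclusion when probability distortions are smooth and the benchmark contains suitable, arbitrarily small, independent errors.
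\end{abstract}

Keywords: Optimization, non-concave utility, randomization, illiquidity, Tsirelson's equation.

\section{Introduction}

The existence of optimal portfolios is usually derived from concavity: convex combinations of a maximizing sequence converge, and forming them does no harm. For markets with price impact this programme was carried out in \cite{gr}. It breaks down for the S-shaped utilities of cumulative prospect theory (CPT), see \cite{tk}, and for managers with option-like compensation.

Chau and R\'asonyi \cite{cr} proposed to use weak convergence instead. Their Theorem 4.5 states that a CPT investor in an illiquid market has an optimal strategy, provided that the filtration is generated by a process with independent increments and that she may use an independent uniform random variable $U$. In Remarks 4.8 and 4.9 they ask when $U$ can be dispensed with, and when there is an optimizer adapted to the price process.

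The purpose of this paper is to address these questions for expected utility under linear price impact. We assume moment conditions, an impact coefficient bounded above and away from zero, and a semiconvex utility with power-type growth. The filtration is arbitrary. With one risky asset, an adapted optimizer then exists for every benchmark, every initial stock position and \emph{almost every initial capital}. With several assets it exists and is unique for almost every initial position. See Theorem \ref{main}. In the liquidation problem of \cite{ac} no capital is exceptional, see Corollary \ref{liq}.

Two of the restrictions are shown to be necessary in Theorem \ref{counter}. Exceptional capitals do occur, and a single concave kink in the utility can destroy existence on an open set of initial positions. Both examples satisfy all the hypotheses of Theorem 4.5 of \cite{cr}, so that theorem is false as stated. Theorem \ref{cpt} restores its conclusion in our one-asset model, without independent increments, for smooth distortions and benchmarks with small independent errors.

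For non-concave preferences, existence results are available in complete frictionless markets \cite{jz,reichlin}, in some incomplete ones \cite{bs} and in discrete time \cite{car,ppr}. Markovian models with transaction costs are treated in \cite{qy,gk}. In continuous time a weak limit of adapted strategies need not be a mixture of adapted ones, see \cite{bl}. The obstruction goes back to Tsirelson \cite{ts}, and it appears in a control problem in \cite{cox}.

The closest positive result known to us is in \cite{cs}. There, continuity equations yield optimal trajectories from almost every starting point for Brownian control problems with a non-degenerate quadratic Hamiltonian. Our Hamiltonian is degenerate, since cash and stock are steered by the same control. Moreover, our main result concerns a prescribed line of initial positions, which is a null set. Only one real parameter is varied, in contrast to the generic existence theory of \cite{el}.

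Our method compares two conditionally independent weak optimizers, as in \cite{yw}. A trader with slightly different capital can follow one of them and switch to the other at a stopping time. The second derivative of the value function limits what this option can be worth. This gives a stochastic counterpart of the non-crossing property of minimizers in the calculus of variations \cite{mather,cas}. The estimate holds only in probability at each scale, and we sum it over many scales in the spirit of \cite{cdl}.

Section \ref{pur} contains a criterion for removing randomization and Section \ref{model} describes the market. The main theorem is proved in Section \ref{opt}. Section \ref{dist} deals with distortions and Section \ref{neg} with the counterexamples. Three lemmas are deferred to Section \ref{aux}.

\section{A purification theorem}\label{pur}

Let $(\Omega,\F_1,(\F_t)_{t\in[0,1]},P)$ be a probability space with a complete, right-continuous filtration. We call $\F_1$ \emph{separable} if it is countably generated up to null sets. Let $U$ be uniform on $[0,1]$ and independent of $\F_1$, defined on a product extension, and let $\G_t$ be the completion of $\F_t\vee\sigma(U)$.

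Let $\C$ be the space of continuous paths $[0,1]\to\R^d$, with canonical filtration $(\C_t)$. We identify probability kernels from $\Omega$ to $\C$ that agree a.s. The stable topology is generated by the maps $Q\mapsto E[Z\int f\,dQ]$, where $Z$ is a bounded random variable and $f$ is bounded and continuous. We recall two standard facts, see \cite{jm,crv}.

\begin{lemma}\label{young}
A set of kernels whose mean measures $EQ$ are tight is relatively compact. If $F:\Omega\times\C\to[-\infty,\infty)$ is measurable, upper semicontinuous in the path and bounded above by an integrable random variable, then $Q\mapsto E\int F\,dQ$ is upper semicontinuous. \hfill$\Box$
\end{lemma}

A kernel is \emph{causal} if $Q(\cdot,A)$ is $\F_t$-measurable for all $t$ and $A\in\C_t$. Causal kernels form a convex set, which is closed because $L^2(\F_t)$ is weakly closed in $L^2(\F_1)$. The causal Dirac kernels are precisely the continuous adapted processes.

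For $d=1$ write $\gamma\prec\gamma'$ if $\gamma_t<\gamma'_t$ on some interval $(0,\varepsilon)$. Write $\gamma\preceq\gamma'$ if $\gamma\prec\gamma'$ or $\gamma=\gamma'$ on the whole of $[0,1]$. Two paths are \emph{comparable} if $\gamma\preceq\gamma'$ or $\gamma'\preceq\gamma$.

\begin{theorem}\label{purify}
Let $d=1$ and let $\mathcal{O}$ be a non-empty compact face of the set of causal kernels. Assume that, for each $Q\in\mathcal{O}$, two conditionally independent samples from $Q$ are a.s.\ comparable. Then $\mathcal{O}$ contains a Dirac kernel. If $\F_1$ is separable, every $Q\in\mathcal{O}$ is the conditional law, given $\F_1$, of a $(\G_t)$-adapted process.
\end{theorem}
\begin{proof}
By the Krein--Milman theorem $\mathcal{O}$ has extreme points. Let $Q$ be one of them and put
$$
\pi(\omega,\gamma):=Q(\omega,\{\gamma':\gamma'\prec\gamma\}),\qquad \bar\pi:=\int\pi\,dQ.
$$
For every $t>0$ the relation $\prec$ belongs to $\C_t\otimes\C_t$, so $\pi$ is $\F_t\otimes\C_t$-measurable. Hence the probability kernels $(1\pm(\pi-\bar\pi))Q$ are causal (use right-continuity at $t=0$). Their average is $Q$, so they lie in $\mathcal{O}$ and equal $Q$. Thus $\pi=\bar\pi$ almost surely.

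Fix a typical $\omega$ and take i.i.d.\ samples $\gamma^1,\gamma^2,\ldots$ from $Q(\omega,\cdot)$. If $\gamma\prec\gamma'$ have the same value of $\pi$, then $\{\gamma'':\gamma\preceq\gamma''\prec\gamma'\}$ is a null set. So a.s.\ there are no distinct indices with $\gamma^i\preceq\gamma^j\prec\gamma^k$. Since the samples form a chain, they cannot take three different values. Nor can they take exactly two, as both would be repeated. Hence $Q$ is a Dirac kernel.

If $\F_1$ is separable then $\mathcal{O}$ is metrizable. By Choquet's theorem each of its elements equals $\int_0^1\delta_{Y^r}\,dr$ for a Borel family of adapted processes $Y^r$. For rational $t$, the map $r\mapsto\arctan Y^r_t$ is weakly measurable into the separable space $L^2(\F_t)$. It therefore has a $\mathcal{B}([0,1])\otimes\F_t$-measurable version. Extend in $t$ by continuity and substitute $r=U$.
\end{proof}

\section{A market with linear price impact}\label{model}

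We use the model of \cite{gr,cr} with quadratic costs. There is a money account with constant price and there are $d$ risky assets with price process $S$. Trading at rate $a\in\R^d$ costs an extra $\frac12a\cdot H_ta$ per unit of time. Performance is measured against an $\F_1$-measurable benchmark $W$. The norm of $L^2([0,1];\R^d)$ is denoted by $\|\cdot\|$.

\begin{assumption}\label{mkt}
The processes $S$ and $H$ are progressively measurable. The matrices $H_t$ are symmetric, with eigenvalues in a fixed compact subinterval of $(0,\infty)$. The random variable $\Gamma:=1+|W|+\|S\|^2$ has finite moments of all orders.
\end{assumption}

No semimartingale or Markov property is required. The Bachelier, Black--Scholes and fractional Black--Scholes prices are all allowed.

\begin{definition}
Let $(z,y)\in\R\times\R^d$ be the initial position in cash and stock. For a trading rate $\phi$ put
$$
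X_t:=z-\int_0^t\Big(S_s\cdot\phi_s+\tfrac12\phi_s\cdot H_s\phi_s\Big)ds,\qquad Y_t:=y+\int_0^t\phi_s\,ds,
$$
and $\xi(z,\phi):=X_1-W$. The set $\mathcal{A}(y)$ of strategies consists of the $(\F_t)$-progressively measurable $\phi$ with $\|\phi\|<\infty$ and $Y_1=0$ a.s. Randomized strategies are defined in the same way, with $(\G_t)$ in place of $(\F_t)$.
\end{definition}

Throughout, $c$ and $C$ are positive constants that may change from line to line. Uniformly for $z$ in bounded sets,
\begin{equation}\label{bound}
-C\Gamma-C\|\phi\|^2\le\xi(z,\phi)\le C\Gamma-c\|\phi\|^2.
\end{equation}

A \emph{generalized strategy} is a causal kernel, regarded as the conditional law of $Y$. The outcome of a path $\gamma$ is $\xi(z,\dot\gamma)$ if $\gamma$ is absolutely continuous, $\|\dot\gamma\|<\infty$, $\gamma_0=y$ and $\gamma_1=0$. Otherwise the outcome is $-\infty$. By \eqref{bound} and concavity of $\xi(z,\cdot)$, the outcome is upper semicontinuous on $\C$.

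\section{Optimal investments}\label{opt}

\begin{assumption}\label{ut}
The utility $u:\R\to\R$ is continuous. There are $\delta>0$ and $m\geq0$ such that, with $\kappa(x):=C(1+x^+)^m(1+x^-)^{\delta-1}$,
$$
u''\ge-\kappa,\qquad 0<u'\le\kappa,\qquad u(x)\le C-c|x|^\delta\quad\mbox{for }x\le0.
$$
Here $u''$ is the distributional second derivative and $u'$ is the right derivative.
\end{assumption}

\begin{remark}
{\rm Every $C^2$ function with positive derivative and power tails qualifies, whatever its shape in between. An example is the value function of \cite{tk}, smoothed near the origin. Convex kinks are allowed and concave kinks are not.}
\end{remark}

We set $u(-\infty):=-\infty$ and seek a strategy attaining
$$
v(z,y):=\sup_{\phi\in\mathcal{A}(y)}Eu(\xi(z,\phi)).
$$
Call $x=(z,y)$ \emph{regular} if there is a constant $C$ such that
\begin{equation}\label{reg}
v(x+e)+v(x-e)-2v(x)\le C|e|^2
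\end{equation}
for all small $e\in\R^{1+d}$. Call it \emph{cash-regular} if \eqref{reg} holds for all small $e=(a,0)$, $a\in\R$. The function $v$ is locally semiconvex, by Lemma \ref{taylor}. By Alexandrov's theorem almost every $x$ is regular and, for each fixed $y$, the point $(z,y)$ is cash-regular for almost every $z$.

\begin{theorem}\label{main}
Let Assumptions \ref{mkt} and \ref{ut} hold.

{\rm (a)} Let $d=1$. If $(z,y)$ is cash-regular then there is an optimal strategy in $\mathcal{A}(y)$. In particular, for every $y$, one exists for Lebesgue-almost every $z$. If, in addition, $\F_1$ is separable, then at such points every optimal generalized strategy is the conditional law of a randomized strategy.

{\rm (b)} Let $d$ be arbitrary. At every regular $(z,y)$, hence almost everywhere, there is a unique optimal strategy in $\mathcal{A}(y)$.
\end{theorem}

The theorem rests on the following comparison of optimizers.

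\begin{proposition}\label{compare}
Under Assumptions \ref{mkt} and \ref{ut}, let $\phi,\tilde\phi$ be optimal for $(z,y)$, with stock positions $Y,\tilde Y$.

{\rm (a)} If $d=1$ and $(z,y)$ is cash-regular, then $Y$ and $\tilde Y$ are a.s.\ comparable.

{\rm (b)} If $(z,y)$ is regular, then $Y=\tilde Y$ a.s.
\end{proposition}
\begin{proof}
We first outline (a). When the two portfolios are at distance $r$ at time $t$, they typically separate at speed at most $r/t$. Their stock positions typically approach each other at speed at most $r/\sqrt t$. The first bound keeps $r$ from being extremely small. The second is integrable in $t$, and it rules out oscillation near time $0$.

\emph{Step 1: joining an optimal strategy.} Let $\xi:=\xi(z,\phi)$ and consider the c\`adl\`ag martingales
$$
J_t:=E[u(\xi)|\F_t],\qquad\lambda_t:=E[u'(\xi)|\F_t].
$$
Let $R$ be the c\`adl\`ag version of $S+H\phi$ on $[0,1)$ given by Lemma \ref{foc}. Then $g:=\lambda(1,R)$ is an $\R^{1+d}$-valued martingale. Tildes denote the same objects for $\tilde\phi$. Let $\Theta_t$ be the conditional expectation of the sum of the two integrable variables $\Theta$ that Lemma \ref{taylor} assigns to $\phi$ and $\tilde\phi$.

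Fix $N\ge2$. From now on constants may depend on $N$, $\phi$ and $\tilde\phi$. Define
$$
\rho:=\inf\{t:\Theta_t+|R_t|+|\tilde R_t|+1/\lambda_t+1/\tilde\lambda_t\ge N\}\wedge(1-1/N).
$$
Then $\rho\uparrow1$ a.s.\ as $N\to\infty$. Put
$$
D=(D^X,D^Y):=(\tilde X-X,\tilde Y-Y),\qquad q:=\tilde R-R.
$$
We have $\dot D^Y=H^{-1}q$ and $\dot D^X=-\frac12(R+\tilde R)\cdot\dot D^Y$, so
\begin{equation}\label{speed}
|\dot D|\le C|\dot D^Y|\le C|q|\quad\mbox{a.e.\ on }[0,\rho).
\end{equation}

Suppose that at a stopping time $\tau\le\rho$ a trader holds $(X_\tau,Y_\tau)+e$, where $e=(e^X,e^Y)$ and $N|e|^2\le1$. We say that she \emph{joins} $\phi$ if she continues at rate $\phi-e^Y/(1-\tau)$. By \eqref{expand} and \eqref{avg} below, her conditional expected utility is then at least
\begin{equation}\label{join}
J_\tau+g_\tau\cdot e-N\Theta_\tau|e|^2.
\end{equation}
The analogous bound holds for $\tilde\phi$. Since $\tilde\phi$ cannot be improved by joining $\phi$, for small $r$ we obtain
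\begin{equation}\label{noswitch}
\tilde J_\tau\ge J_\tau+g_\tau\cdot D_\tau-Cr^2\quad\mbox{on }\{\tau<\rho,\ |D_\tau|\le r\}.
\end{equation}

\emph{Step 2: the value of the option to switch.} Assume that $(z,y)$ is cash-regular. Let $r>0$ be small, $0<s\le1$, and let $b\in\R^d$ satisfy $|b|^2\le4dr\min\{r,s\}$. Let $\tau\le\rho$ be a stopping time and $B:=\{s\le\tau<\rho,\ |D_\tau|\le r\}$. We claim that
\begin{equation}\label{key}
E\big[1_B\big(q_\tau\cdot(b-D^Y_\tau)\big)^+\big]\le C\big(r^2+|b|^2/s\big).
\end{equation}
Neither $C$ nor the required smallness of $r$ depends on $s$, $b$ or $\tau$.

Let $a=\pm Lr$, with $L$ chosen below, and let $\psi:=(b/s)1_{[0,s\wedge\tau]}$. A trader who starts from $(z+a,y)$ and uses $\phi+\psi$ until $\tau$ holds $(X_\tau,Y_\tau)+e$, where
$$
e^X=a-\int_0^\tau\Big(R\cdot\psi+\tfrac12\psi\cdot H\psi\Big)dt,\qquad e^Y=\int_0^\tau\psi\,dt.
$$
Here $|e^X-a|+|e^Y|\le Cr$, with a constant independent of $L$. Since $\lambda$ and $\lambda R$ are martingales, the terms linear in $\psi$ cancel in $E[g_\tau\cdot e]$. Therefore
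$$
E[J_\tau+g_\tau\cdot e]\ge v(z,y)+aE\lambda_1-C|b|^2/s.
$$

Put $Z_a:=(\tilde g_\tau-g_\tau)\cdot(e-D_\tau)$. Let the trader join $\tilde\phi$ on $B\cap\{Z_a>0\}$ and $\phi$ elsewhere. On $B$, inequality \eqref{noswitch} gives
$$
\tilde J_\tau+\tilde g_\tau\cdot(e-D_\tau)\ge J_\tau+g_\tau\cdot e+Z_a-Cr^2.
$$
Using \eqref{join} and $E\Theta_\tau=E\Theta_0<\infty$, we get
$$
v(z+a,y)\ge v(z,y)+aE\lambda_1+E[1_BZ_a^+]-C(r^2+|b|^2/s).
$$
Adding the inequalities for the two signs of $a$ and using \eqref{reg} yields
$$
E[1_B(Z_{Lr}^++Z_{-Lr}^+)]\le C(r^2+|b|^2/s).
$$
On $B$ we have $e^Y=b$, so
$$
Z_a=\tilde\lambda_\tau\,q_\tau\cdot(b-D^Y_\tau)+(\tilde\lambda_\tau-\lambda_\tau)\big[e^X-D^X_\tau+R_\tau\cdot(b-D^Y_\tau)\big].
$$
If $L$ is large enough, the square bracket has the sign of $a$. So at each point of $B$ the last term is non-negative for one of the two signs. As $\tilde\lambda_\tau\ge1/N$ on $B$, this proves \eqref{key}.

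If $(z,y)$ is regular, start instead from $(z\pm Lr,y\pm b)$, with $|b|^2\le4dr^2$, and take $\psi=0$. Now $e$ is deterministic and the terms $E[g_\tau\cdot e]$ cancel when the four inequalities are added. We obtain \eqref{key} with right-hand side $Cr^2$ and without the condition $s\le\tau$.

\emph{Step 3: maximal inequalities.} For $M>0$ and small $r$,
\begin{align}
P\big(\exists t\in[s,\rho):|D_t|\le r,\ |q_t|\ge Mr/s\big)&\le C/M,\label{m1}\\
P\big(\exists t\in[s,\rho):|D_t|\le r,\ q_tD^Y_t\le0,\ |q_t|\ge Mr/\sqrt s\big)&\le C/M,\label{m2}\\
P\big(\exists t\in[0,\rho):|D_t|\le r,\ |q_t|\ge Mr\big)&\le C/M.\label{m3}
\end{align}
Here \eqref{m1} requires $r\le s$, \eqref{m2} requires $d=1$, and \eqref{m3} requires regularity.

In each case let $\tau$ be the first time at which the conditions hold, and $\tau=\rho$ if there is none. By right-continuity they hold at $\tau$ on $\{\tau<\rho\}$. For \eqref{m1} and \eqref{m3}, sum the estimates of Step 2 over $b\in\{-2r,2r\}^d$. One of these vectors gives $q_\tau\cdot(b-D^Y_\tau)\ge r|q_\tau|$. For \eqref{m2}, sum over $b=\pm r\sqrt s$. One of these gives $q_\tau(b-D^Y_\tau)\ge r\sqrt s\,|q_\tau|$.

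\emph{Step 4: proof of (b).} A \emph{crossing of level $n$} is an open time interval on which $2^{-n-1}<|D|<2^{-n}$, with these two bounds attained at its two ends. Crossings of different levels are disjoint.

For large $j$, call $n\in[j^2,2j^2)$ bad if the event in \eqref{m3} occurs with $r=2^{-n}$ and $M=j$, and good otherwise. By Markov's inequality, with probability at least $1-C/j$ at least half of these levels are good. By \eqref{speed}, crossing a good level before $\rho$ takes time at least $c/j$. Crossing $j^2/2$ of them would take more than one unit of time. As $D_0=0$,
$$
P\big(\exists t<\rho:|D_t|\ge2^{-j^2}\big)\le C/j.
$$
Let $j\to\infty$ and then $N\to\infty$.

\emph{Step 5: a lower bound for the distance.} We turn to (a). For large $j$, now call $n\in[j^5,2j^5)$ bad if the event in \eqref{m1} occurs with $r=2^{-n}$, $M=j^3$ and $s=2^{-i}$ for some $1\le i\le j$. Each level is bad with probability at most $C/j^2$. By Markov's inequality and the Borel--Cantelli lemma, a.s.\ for all large $j$ at least half of these levels are good.

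If $I\subset[2^{-j},\rho)$ is a crossing of a good level $n$, then
$$
2^{-n-1}\le\int_I|\dot D|\,dt\le Cj^32^{-n}\int_I\frac{dt}t.
$$
Since $\int_{2^{-j}}^1dt/t\le j$, at most $Cj^4$ good levels are crossed in $[2^{-j},\rho)$. For large $j$ this is less than $j^5/2$. So on that interval $|D|$ cannot take both a value $\le2^{-2j^5}$ and a value $\ge2^{-j^5}$.

Let $\Omega_N$ be the event that $D$ does not vanish identically on $[0,\rho)$. On $\Omega_N$ a value $\ge2^{-j^5}$ is taken in $[2^{-j},\rho)$ for all large $j$. Consequently, a.s.\ on $\Omega_N$,
\begin{equation}\label{lower}
|D_t|\ge\exp\big(-C\log^5(1/t)\big)\quad\mbox{for all small }t>0.
\end{equation}

\emph{Step 6: no oscillation.} Apply \eqref{m2} with $s=2^{-j}$, $r=2^{-n}$ and $M=(j+n)^3$. The probabilities are summable over $(j,n)$, so a.s.\ only finitely many of the events occur. Together with \eqref{lower}, this shows that a.s.\ on $\Omega_N$, for all small $t>0$ with $q_tD^Y_t\le0$,
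$$
|q_t|\le C\Big(\log\frac1t+\log\frac1{|D_t|}\Big)^3\frac{|D_t|}{\sqrt t}\le t^{-3/4}|D_t|.
$$
Let $w:=|D^Y|$ and $\ell_t:=\int_0^t|\dot w|\,ds$. By \eqref{speed}, $|D_t|\le C\ell_t$. Almost everywhere, $\dot w<0$ implies $qD^Y<0$. Hence, for small $t$,
$$
\ell_t=w_t+2\int_0^t(\dot w_s)^-ds\le w_t+Ct^{1/4}\ell_t.
$$
By \eqref{lower} we have $\ell_t>0$, so $w_t\ge\ell_t/2>0$ for all small $t>0$. Thus $Y\prec\tilde Y$ or $\tilde Y\prec Y$ a.s.\ on $\Omega_N$. Outside $\bigcup_N\Omega_N$ the two paths coincide a.s.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Expected utility is an affine function of the generalized strategy, and it is upper semicontinuous by Lemma \ref{young}. By \eqref{growth}, $E\int\|\dot\gamma\|^{2\delta}dQ$ is bounded on each of its superlevel sets. These sets are therefore tight, and hence compact. So the optimal generalized strategies form a non-empty compact face $\mathcal{O}$ of the causal kernels.

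Take $Q\in\mathcal{O}$. Equip $\Omega\times\C\times\C$ with the probability $P(d\omega)Q(\omega,d\gamma)Q(\omega,d\tilde\gamma)$ and with the usual augmentation of $\F_t\otimes\C_t\otimes\C_t$. By causality and right-continuity, Lemma \ref{ext} applies to this extension. So its value function is again $v$, at every initial position. The two coordinate processes achieve at least $v(z,y)$ and are thus optimal in the extension, where we apply Proposition \ref{compare}.

In case (a) they are a.s.\ comparable, and Theorem \ref{purify} gives both assertions. In case (b) they coincide, so $Q$ is a Dirac kernel. A convex set of Dirac kernels is a singleton, which gives uniqueness.
\end{proof}

In the model of \cite{ac} the diffusion of the price makes every capital cash-regular.

\begin{corollary}\label{liq}
Let $u$ satisfy Assumption \ref{ut}. Let $d=1$ and $S_t=S_0+\mu t+\sigma B_t$, where $\sigma\ne0$ and the Brownian motion $B$ generates the filtration. Let $H>0$ and $W$ be constants. If $y\ne0$, then there is an optimal strategy for every $z$.
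\end{corollary}
\begin{proof}
After a shift of $z$ we may take $S_0=W=0$. Let $v_T$ be the value function for the horizon $T\in[1,2]$. By Brownian scaling, it is the value of the problem on $[0,1]$ with price $T\mu t+\sqrt T\sigma B_t$ and impact $H/T$. The derivative of the outcome in $T$ is bounded by $C(\Gamma+\|\phi\|^2)$. So \eqref{growth} gives $v_{1+h}(z,y)\le v(z,y)+Ch$. On the other hand, staying idle until time $h$ gives $v_{1+h}(z,y)\ge Ev(z+yS_h,y)$.

By semiconvexity, for a suitable $C$ the function
$$
\Delta(a):=v(z+a,y)+v(z-a,y)-2v(z,y)+Ca^2
$$
is non-negative and non-decreasing on $[0,1]$. Also, $v(\cdot,y)$ is locally Lipschitz and of polynomial growth. The two inequalities above and the symmetry of $B_h$ now give
$$
E\big[\Delta(|y\sigma B_h|)1_{\{|y\sigma B_h|\le1\}}\big]\le Ch.
$$
Hence $\Delta(\sqrt h)\le Ch$ for small $h$, so $(z,y)$ is cash-regular.
\end{proof}

\begin{remark}
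{\rm If $H$ is adapted to the usual augmentation of the price filtration and $W$ is a functional of $S$, we may work in that filtration. Theorem \ref{main} then gives price-adapted optimizers, as asked for in Remark 4.9 of \cite{cr}.

Our proof needs two-sided bounds on the second derivative of the cost. It does not cover costs $|a|^\alpha$ with $\alpha\ne2$.}
\end{remark}

\section{A formulation with distorted probabilities}\label{dist}

For $u$ continuous and strictly increasing with $u(0)=0$, the CPT functional of \cite{cr} can be written as
$$
V(\xi)=\int_0^\infty w_+(P(\xi>x))\,du(x)-\int_{-\infty}^0w_-(P(\xi\le x))\,du(x).
$$
We add two bounded errors $\zeta_0,\zeta_1$ to the benchmark, with $\zeta_0$, $\zeta_1$, $U$ and $\F_1$ independent. The first is known at time $0$ and has a bounded density. The second is not observed while trading and has a density in $C^1(\R)$. Both may be arbitrarily small.

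\begin{theorem}\label{cpt}
Let $d=1$, let Assumption \ref{mkt} hold and let $\F_1$ be separable. With $\kappa,\delta$ as in Assumption \ref{ut}, suppose that $u(x+1)-u(x)\le\kappa(x)$ for all $x$ and $u(x)\le C-c|x|^\delta$ for $x\le0$. Let $w_\pm\in C^1[0,1]$ satisfy $w_\pm(0)=0$, $w_\pm(1)=1$ and $w_\pm'>0$. Then, for every $(z,y)$, the functional $V(\xi(z,\phi)-\zeta_0-\zeta_1)$ attains its supremum over the strategies for the filtration $\G_t\vee\sigma(\zeta_0)$.
\end{theorem}
\begin{proof}
Work in the completed filtration $\F_t\vee\sigma(\zeta_0)$, which is right-continuous, with benchmark $W+\zeta_0$. For a generalized strategy $Q$ with outcome $\xi$, put $F_Q(x):=P(\xi-\zeta_1>x)$. This is affine and upper semicontinuous in $Q$. Since $cp\le w_\pm(p)\le Cp$, maximizing sequences are tight by \eqref{bound}. Compact sets of kernels are metrizable, so Lemma \ref{young} and Fatou's lemma yield a maximizer $Q_*$.

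Put $\mu(x):=w_+'(F_{Q_*}(x))$ for $x>0$ and $\mu(x):=w_-'(1-F_{Q_*}(x))$ for $x\le0$. Let $Q$ have a finite value. Differentiating along $(1-\varepsilon)Q_*+\varepsilon Q$ gives $\int\mu(F_Q-F_{Q_*})\,du\le0$. This says that $Q_*$ maximizes expected utility for
$$
\hat u(x):=E\int_0^{x-\zeta_1}\mu\,du.
$$
If $f$ is the density of $\zeta_1$, then $\hat u'(x)=\int f(x-s)\mu(s)\,du(s)$. As $c\le\mu\le C$, the function $\hat u$ satisfies Assumption \ref{ut}.

Let $\hat v$ be the value function of $\hat u$ in the original market. Conditioning on $\zeta_0$ shows that the present value function is $E\hat v(z-\zeta_0,y)$. On a bounded interval, the second difference of $\hat v(\cdot,y)$ with step $a$ is at least $-Ca^2$. Its Lebesgue integral is $O(a^2)$, because $\hat v$ is locally Lipschitz. Since $\zeta_0$ has a bounded density, every point is cash-regular. By Theorem \ref{main}(a), $Q_*$ is realized by a randomized strategy.
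\end{proof}

\section{Markets without optimal strategies}\label{neg}

\begin{theorem}\label{counter}
There are markets with $d=1$, $H=1$, a bounded c\`adl\`ag price and a bounded benchmark, in which $\F_0$ is trivial and the filtration is generated by a c\`adl\`ag process with independent increments, with the following properties.

{\rm (a)} In the first market, for a utility satisfying Assumption \ref{ut} with $\delta=2$, there is no optimal strategy from $(0,0)$.

{\rm (b)} In the second, for a utility satisfying that assumption except at one concave kink, there is no optimal strategy from any point of a neighbourhood of $(0,0)$.

In both cases there is no optimal randomized strategy either.
\end{theorem}
\begin{proof}
The last assertion follows from the others by conditioning on $U$. Any horizon $T$ may be used, because passing to $Y_{Tt}/\sqrt T$ and $\sqrt TS_{Tt}$ reduces it to $1$. We shall force an optimizer to solve a discrete Tsirelson equation, cf.\ \cite{ts,yor}.

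In this proof a state $(z,y)$ records wealth, with the stock valued at the current price, and the stock position. A price jump $\Delta$ changes it to $(z+\Delta y,y)$. Trading at rate $a$ for a time $h$ at a constant price changes it to $(z-ha^2/2,y+ha)$. Between two news dates a constant rate is strictly best, by Jensen's inequality. We begin with the utility $u_0(x):=\max\{x,2x\}$, which satisfies Assumption \ref{ut} with $\delta=1$.

\emph{Step 1: a recursion.} Let $\beta_k:=2^{-k}$, $\eta_k:=4^{-k}$, $T_0:=1$ and $F_0(z,y):=u_0(z-y^2/2)$. For parameters to be chosen, put $T_k:=T_{k-1}+h_k$ and
\begin{align*}
\bar F_k(z,y)&:=(1-\beta_k)\big[\tfrac23F_{k-1}(z+\Delta_k^+y,y)+\tfrac13F_{k-1}(z+\Delta_k^-y,y)\big]\\
&\qquad+\beta_ku_0\big(1+z+\Delta_k^0y-y^2/(2T_{k-1})\big),\\
F_k(z,y)&:=\max_a\bar F_k(z+c_k-h_ka^2/2,\ y+h_ka).
\end{align*}
Each of these functions is the maximum of a finite list of entries
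$$
f(z,y)=f(0)+\lambda z+py-\mu y^2/2,\qquad1\le\lambda\le2,\quad\mu>0.
$$
An entry of $\bar F_k$ is obtained by choosing one entry in each of its three terms. The entries of $F_k$ are the transforms
\begin{equation}\label{transform}
f(z,y)+\lambda c_k+\frac{h_k(p-\mu y)^2}{2(\lambda+h_k\mu)}
\end{equation}
of those of $\bar F_k$. The transform preserves $\lambda$ and does not increase $|p|$. An entry is \emph{active} at a point if it attains the maximum there.

We arrange inductively that exactly two entries $f_k^\pm$ of $F_k$ are active at the origin, and that their coefficients satisfy
$$
l_k:=\lambda_k^+-\lambda_k^-\in(0,1],\qquad|p_k^\pm|\le2\eta_kl_k.
$$
This holds for $k=0$. Given it for $k-1$, put
$$
\Delta_k^\pm:=-(p_{k-1}^+-p_{k-1}^-)/l_{k-1}\pm\eta_k,\qquad l_k:=(1-\beta_k)l_{k-1}/3.
$$
Four entries of $\bar F_k$ are active at the origin. They are indexed by the signs $(i,j)$ chosen in the first two terms, and their coefficients have the form
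$$
\lambda_{ij}=\bar\lambda+\tfrac12l_k(2i+j),\qquad p_{ij}=\bar p+\tfrac12\eta_kl_k(2i-j).
$$
Choose $\Delta_k^0$ so that $\bar p=0$. All three price jumps are then bounded by $C2^{-k}$, with $C$ independent of $k$.

Write $p_*:=\frac32\eta_kl_k$. For given $h_k$, choose $c_k$ so that the transforms of $(+,-)$ and $(-,+)$ agree at the origin. As $h_k\to0$,
$$
c_k/h_k\to p_*^2/(2\lambda_{+-}\lambda_{-+})\in(0,p_*^2/2].
$$
Evaluate \eqref{transform} at the origin, subtract $\bar F_k(0)+\lambda_{+-}c_k$ and divide by $h_k$. For $(+,-)$ the limit is at least $p_*^2/4$. For $(+,+)$ and $(-,-)$ it is at most
$$
l_kp_*^2/2+p_*^2/18\le2p_*^2/9<p_*^2/4.
$$
Inactive entries stay inactive for small $h_k$. So the induction goes through, with $f_k^+$ and $f_k^-$ the transforms of $(+,-)$ and $(-,+)$.

Choose $r_k>0$ such that only $f_k^\pm$ can be active within distance $r_k$ of the origin. We take each $h_k$ so small that, moreover, $|c_k|\le h_k\le2^{-k}\min\{1,r_1,\ldots,r_{k-1}\}$. Then $t_k:=\sum_{j>k}h_j\le2^{-k}r_k$ for $k\ge1$.

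\emph{Step 2: the market.} Let $T:=1+t_0$. Take independent random variables $\varepsilon_k\in\{-1,1\}$ and $\iota_k\in\{0,1\}$, $k\ge1$, with $P(\varepsilon_k=1)=2/3$ and $P(\iota_k=1)=\beta_k$. The filtration is generated by $\sum_k2^{-k}(\varepsilon_k,\iota_k)1_{\{t\ge t_{k-1}\}}$. Its completion is right-continuous by the zero--one law.

The market is \emph{alive} at $t_k$ if $\iota_j=0$ for all $j>k$. Almost surely this holds for all large $k$. The price and the benchmark start from $0$. If the market is alive at $t_k$, $k\geq1$, the benchmark is lowered by $c_k$ during $(t_k,t_{k-1})$, and at $t_{k-1}$:
\begin{itemize}
\item if $\iota_k=0$, the price jumps by $\Delta_k^{\varepsilon_k}$;
\item if $\iota_k=1$, it jumps by $\Delta_k^0$ and the benchmark is lowered by a further $1$.
\end{itemize}
There are no other changes. The price and the final benchmark $W$ are bounded. We include the reductions of the benchmark made so far in the wealth coordinate. By backward induction, $F_k$ is the value function at $t_k$ in a live market.

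\emph{Step 3: no optimizer for $u_0$.} Suppose that $\phi$ is optimal from $(0,0)$, and let $M$ be a bound for $|S|$. Formula \eqref{avg}, for the horizon $T$, gives
\begin{equation}\label{rate}
|\phi_t+Y_t/(T-t)|\le2M.
\end{equation}
By Gronwall's lemma, $\phi$ is bounded by a constant on $[0,t_0]$. In a live market the state $x_k$ at $t_k$ therefore satisfies $|x_k|\le Ct_k\le r_k$ for all large $k$.

For such $k$, let $x_k'$ be the state just before $t_{k-1}$. Optimality gives $\bar F_k(x_k')=F_k(x_k)$. If an entry of $\bar F_k$ is active at $x_k'$, its transform is active at $x_k$. So this entry is $(+,-)$ or $(-,+)$. The active entries of a sum form a product set, hence exactly one of the two is active. Denote it by $(\sigma_k,-\sigma_k)$, and put $\sigma_k:=1$ if the market is not alive at $t_k$. Then $\sigma_k$ is $\F_{t_k}$-measurable.

If the market is still alive at $t_{k-1}$, the only entry active at $x_{k-1}$ is $f_{k-1}^{\sigma_k\varepsilon_k}$. Thus a.s.
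$$
\sigma_{k-1}=\sigma_k\varepsilon_k\quad\mbox{for all large }k.
$$
It follows that $\sigma_k\varepsilon_k\cdots\varepsilon_1$ converges a.s.\ to some $\Sigma\in\{-1,1\}$. Let $Z$ be a function of $(\varepsilon_j,\iota_j)_{j\le n}$. By independence and $E\varepsilon_j=1/3$,
$$
|E[Z\sigma_k\varepsilon_k\cdots\varepsilon_1]|\le3^{n-k}E|Z|,
$$
so $E[Z\Sigma]=0$. Such $Z$ are dense in $L^2(\F_T)$. Hence $\Sigma=0$, a contradiction.

\emph{Step 4: proof of (a).} Any strategy $\phi$ is approximated by the strategies $(\phi+Y_{t_k}/(T-t_k))1_{(t_k,T]}$. If its expected utility is finite, theirs converge to it, by \eqref{growth} and dominated convergence. So staying idle until $t_k$ and acting optimally afterwards gives a maximizing sequence.

These strategies satisfy \eqref{rate} and have constant rates after $t_0$, so their outcomes lie in some $[-K,K]$. If $u\le u_0$ and $u=u_0$ on $[-K,\infty)$, then $u$ and $u_0$ have the same value at $(0,0)$. An optimizer for $u$ would then be one for $u_0$. We take $u(x):=u_0(x)-((x+K)^-)^2$.

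\emph{Step 5: proof of (b).} Now let
$$
u(x):=u_0(x)-3(x+K)^--((x+K+2)^-)^2.
$$
For all $x$,
\begin{equation}\label{support}
u(x-K)\le u(-K)+3x-|x|,\qquad u(x-K-1)\le u(-K-1)+4x,
\end{equation}
with equality in the second relation for $|x|\le1$.

We construct a market with horizon $T+2$ and initial price $0$. At time $1$, with probability $3/7$, the price falls by $1$ and stays there, and $W=K+1$. Otherwise it rises by $1$. After a rise, with probability $\theta$ the market of Step 2 starts at time $2$, from the current price. With probability $(1-\theta)/2$ each, the price instead jumps by $\pm1$ at time $2$ and stays there, and $W=K$.

Let $\Phi$ be the value function just before time $2$, after a rise. In the market of Step 2, the value at $x=(z,y)$ exceeds that at the origin by at most $C|x|_\infty$. For $u_0$ this is seen by replacing $\phi$ with $\phi+y/T$, which lowers the impact cost. For $u$ it then follows from Step 4. By \eqref{support}, for small $\theta>0$,
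$$
\Phi(x)\le\Phi(0)+3z-\tfrac12|x|_\infty\quad\mbox{for all }x=(z,y).
$$

Start from $(z,y)$, trade at rate $a_1$ on $[0,1]$ and, after a rise, at rate $a_2$ on $[1,2]$. With $y_1:=y+a_1$, the state before time $2$ and the best terminal cash after a fall are
\begin{align*}
x(a)&=(z_+(a),\ y_1+a_2),\qquad z_+(a):=z+y_1-(a_1^2+a_2^2)/2,\\
z_-(a)&=z-y_1-a_1^2/2-y_1^2/(2T+2).
\end{align*}
Put $\ell:=3(z_++z_-)$. The value $\Psi(a)$ of this choice satisfies
$$
\Psi(a)\le\tfrac47\Phi(0)+\tfrac37u(-K-1)+\tfrac47\big(\ell(a)-\tfrac12|x(a)|_\infty\big),
$$
with equality if $x(a)=0$ and $|z_-(a)|\le1$.

At $(z,y)=a=0$ we have $x(a)=0$ and $\nabla\ell=0$, and the Jacobian of $x(\cdot)$ is invertible. By the implicit function theorem, for small $(z,y)$ there is a small $a^*$ with $x(a^*)=0$. There is also a small $g\in\R^2$ such that $a^*$ is a critical point of $\ell+g\cdot x$. This function is concave, so $\ell(a)\le\ell(a^*)+\frac14|x(a)|_\infty$ for all $a$. Hence
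$$
\Psi(a)\le\Psi(a^*)-\tfrac17|x(a)|_\infty.
$$
An optimal strategy must therefore enter the market of Step 2 at the origin and be optimal there. This is impossible by Step 4.
\end{proof}

\begin{remark}
{\rm Both examples satisfy the hypotheses of Theorem 4.5 of \cite{cr}, with $\alpha=2$, $w_\pm(p)=p$, $\delta_1=2$ and $\delta_2=1$. The gap lies in the last part of that proof. Lemma 6.1 there requires the past of the limiting strategy to be independent of the future increments \emph{jointly with} $U$ and the past of the driving process. The independence that is verified does not include $U$. The same step occurs in \cite{cr2}, although our examples do not concern that model.}
\end{remark}

\section{Auxiliary results}\label{aux}

Assumptions \ref{mkt} and \ref{ut} are in force in this section.

\begin{lemma}\label{taylor}
There are constants $c,C,k$, uniform for $z$ in bounded sets, with the following property. For $\phi\in L^2([0,1];\R^d)$ put $\xi:=\xi(z,\phi)$ and $\Theta:=C(\Gamma^k+\|\phi\|^{2\delta})$. Then, pathwise,
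\begin{equation}\label{growth}
-\Theta\le u(\xi)\le C\Gamma^k-c\|\phi\|^{2\delta},\qquad u'(\xi)(\Gamma+\|\phi\|^2)\le\Theta.
\end{equation}
Whenever $a^2+\|\psi\|^2\le1$,
\begin{equation}\label{expand}
\begin{split}
u(\xi(z+a,\phi+\psi))\ge u(\xi)&+u'(\xi)\Big(a-\int_0^1(S+H\phi)\cdot\psi\,dt\Big)\\
&-\Theta(a^2+\|\psi\|^2).
\end{split}
\end{equation}
Moreover, $v$ is finite and locally semiconvex.
\end{lemma}
\begin{proof}
The outcome changes by
$$
h=a-\int_0^1(S+H\phi)\cdot\psi\,dt-\frac12\int_0^1\psi\cdot H\psi\,dt.
$$
We have $h^2\le A^2(a^2+\|\psi\|^2)$, where $A^2:=C(\Gamma+\|\phi\|^2)$. Let $\bar\kappa$ be the maximum of $\kappa$ on $[\xi-A,\xi+A]$. Then $u'(\xi)\le\bar\kappa$ and
$$
u(\xi+h)\ge u(\xi)+u'(\xi)h-\bar\kappa h^2/2.
$$

Suppose that $\|\phi\|^2$ exceeds a large multiple of $\Gamma$. By \eqref{bound}, every point of that interval is then negative and of order $\|\phi\|^2$. So $A^2\bar\kappa$ and $-u(\xi)$ are of order $\|\phi\|^{2\delta}$. Otherwise $A^2\bar\kappa$, $|u(\xi)|$ and $\|\phi\|^{2\delta}$ are at most $C\Gamma^k$. This proves \eqref{growth} and \eqref{expand}.

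By \eqref{growth}, $v$ is locally bounded and $E\Theta$ is locally uniformly bounded over nearly optimal strategies. Apply \eqref{expand} with $\pm a$ and the constant rates $\psi=\mp b$, and add. With $e=(a,b)$ we get $v(x+e)+v(x-e)\ge2v(x)-C|e|^2$, locally uniformly. For a locally bounded function this is semiconvexity.
\end{proof}

\begin{lemma}\label{foc}
Let $\phi$ be optimal and $\lambda_t:=E[u'(\xi(z,\phi))|\F_t]$. There is a c\`adl\`ag process $R$ on $[0,1)$, equal to $S+H\phi$ almost everywhere, such that $\lambda R$ is a martingale. For stopping times $\tau$ bounded away from $1$,
\begin{equation}\label{avg}
\lambda_\tau R_\tau=E\Big[\frac{\lambda_1}{1-\tau}\int_\tau^1(S+H\phi)\,dt\,\Big|\,\F_\tau\Big].
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{growth}, $\Theta$ and $\lambda_1\|S+H\phi\|$ are integrable. Let $\psi$ be bounded and progressively measurable with $\int_0^1\psi\,dt=0$. Applying \eqref{expand} to $\pm\varepsilon\psi$ and letting $\varepsilon\to0$ gives
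$$
E\Big[\lambda_1\int_0^1(S+H\phi)\cdot\psi\,dt\Big]=0.
$$
Denote the right-hand side of \eqref{avg} by $p_\tau$. For $\tau\le t<1$ and $B\in\F_\tau$, take $\psi$ to be a coordinate vector multiplied by
$$
1_B\big((1-\tau)^{-1}1_{(\tau,1]}-(1-t)^{-1}1_{(t,1]}\big).
$$
We get $p_\tau=E[p_t|\F_\tau]$, so the $p_\tau$ are the values of a c\`adl\`ag martingale $p$. For $s<t<1$,
$$
E\Big[\int_s^t\lambda_r(S_r+H_r\phi_r)\,dr\,\Big|\,\F_s\Big]=(t-s)p_s=E\Big[\int_s^tp_r\,dr\,\Big|\,\F_s\Big].
$$
Thus $\int_0^\cdot(\lambda(S+H\phi)-p)\,dr$ is a continuous martingale of finite variation, and it vanishes. Since $\lambda_1>0$, almost every path of $\lambda$ is bounded away from zero. Put $R:=p/\lambda$.
\end{proof}

The last lemma is a version of a well-known approximation, see \cite{bl}.

\begin{lemma}\label{ext}
Let $\mathcal{H}_t\supset\F_t$ be a filtration on an extension of the probability space. Suppose that $E[Z|\F_1]$ is $\F_t$-measurable whenever $Z$ is bounded and $\mathcal{H}_t$-measurable. Then the value function for $(\mathcal{H}_t)$ equals $v$.
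\end{lemma}
\begin{proof}
Let $\phi$ be an $(\mathcal{H}_t)$-strategy with finite expected utility, so that $E\|\phi\|^{2\delta}<\infty$. Put $I_j:=(j/n,(j+1)/n]$. For $1\le j\le n-2$, let $a_j$ be the average of $\phi$ over $I_{j-1}$, rounded to $n^{-1}\mathbb{Z}^d$. Let $\phi_n$ be $0$ on $I_0$ and $a_j$ on $I_j$, and let it liquidate at a constant rate on $I_{n-1}$.

The position to be liquidated is $Y_{1-2/n}+O(1/n)$, so
$$
\int_{I_{n-1}}|\phi_n|^2dt\le4\int_{1-2/n}^1|\phi|^2dt+C/n.
$$
Hence $\|\phi_n-\phi\|\to0$ a.s.\ and $\|\phi_n\|\le C(1+\|\phi\|)$. By \eqref{growth}, the expected utilities converge.

The conditional law of $(a_1,\ldots,a_j)$ given $\F_1$ is $\F_{j/n}$-measurable. So we can generate a sequence with the same conditional law step by step, using $\F_{j/n}$ and a new independent uniform variable at step $j$. For fixed values of the uniform variables, the resulting strategy belongs to $\mathcal{A}(y)$. Fubini's theorem gives $Eu(\xi(z,\phi_n))\le v(z,y)$.
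\end{proof}

\end{document}
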